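\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SigS}{\mathscr{S}}
\newcommand{\Ac}{A\circ}
\newcommand{\Q}{\textit{Q.E.D.}}

\title{Lipschitz Learning for Signal Recovery by Radial Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Jiang, Ahn and Wang that a Lipschitz set of signals can be recovered from its observations, to any precision, by a Lipschitz hypothesis trained on finitely many signals. We give a short, self-contained proof with the optimal Lipschitz constant. The hypothesis is corrected at one badly recovered signal at a time, by a radial construction that goes back to Brehm. The intermediate value theorem defines the correction, and one identity with three nonnegative terms shows that it keeps the Lipschitz constant. No extension theorem, convex optimization or triangulation is used.
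\end{abstract}

\section{Introduction}

In compressive sensing, imaging and communications, a signal $x\in\R^N$ has to be reconstructed from a transformed version $\Ac x\in\R^M$. Jiang, Ahn and Wang \cite{jaw} determined when a machine learning (ML) model can do this robustly: distances between signals must be at most a constant $\omega$ times the distances between their observations. Their main result, Theorem~1 of \cite{jaw}, is the sufficiency of this condition. They prove it with an $\omega\sqrt N$-Lipschitz hypothesis and state, without proof, that the factor $\sqrt N$ can be removed. The theorem at full strength therefore has constant $\omega$, and only in that form is it the exact converse of their necessity theorem.

This paper proves the full statement by a simple training procedure. Start with the zero hypothesis. While some signal is badly recovered, correct the hypothesis at that signal. A correction keeps the Lipschitz constant and never undoes an earlier one. The corrected observations are consequently well separated, so the procedure stops.

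The proofs are in the Appendix. The proof of the main theorem consists of its first two items.

\section{Related Work}

The proof in \cite{jaw} selects training signals with a grid and applies the McShane--Whitney formula \cite{mcshane,whitney} to each of the $N$ coordinates. The known way to remove the resulting factor $\sqrt N$ is to use Kirszbraun's extension theorem \cite{kirszbraun} instead, which moves the difficulty into that theorem. Its classical proof, by intersections of balls, is surveyed and simplified by Gutev \cite{gutev}. Other proofs use Fenchel duality \cite{reich} or convex envelopes \cite{azagra}. For finite data, the formula of \cite{azagra} has recently been recast as a quadratic program with an elementary proof \cite[Lemma~D.3]{bateni}, and as a reflected proximal map \cite{murari}.

The closest work to ours is Brehm's construction of piecewise isometric extensions \cite{brehm}; see also \cite{akopyan,petrunin,osinenko}. We take from it the idea of inserting one data point at a time and replacing the map by a cone on the region that conflicts with the new point. Our contribution is to carry out this step for an arbitrary bounded Lipschitz map, with no polyhedral structure, and to verify it by a single identity. That identity is a form of Stewart's theorem from elementary geometry.

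Adding a training example only when it is predicted wrongly is a standard device, used for instance by Hart \cite{hart}. The triangle inequality and cube count in Theorem~1, the proof of Theorem~2, and the use of the singular value decomposition in Theorem~3 follow \cite{jaw}.

\section{Lipschitz Learning}

\textbf{Problem Definition.}
Fix an operator $A:\R^N\to\R^M$, linear or not, and write $\Ac x$ for the observation of a signal $x$. Given $\SigS\subseteq\R^N$, we seek a hypothesis $G:\R^M\to\R^N$ for which $G(\Ac x)$ is close to $x$ on $\SigS$. All norms are Euclidean. We assume
\begin{equation}
\Ac x\in[0,1]^M \quad\text{for all } x\in\SigS. \label{bounded}
\end{equation}
In \cite{jaw} this is assumed for all $x\in\R^N$. The following definitions are from that paper.

\textbf{Definition 1.}
For $\omega>0$, the set $\SigS$ is $(A^{-1},\omega)$-Lipschitz when
\begin{equation}
\|x-x'\|\le\omega\|\Ac x-\Ac x'\| \quad\text{for all } x,x'\in\SigS. \label{lipset}
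\end{equation}

\textbf{Definition 2.}
A map $G$ on $\R^M$ is $\omega$-Lipschitz when $\|G(y)-G(y')\|\le\omega\|y-y'\|$ for all $y,y'\in\R^M$.

\textbf{Definition 3.}
A set $\Omega$ of signals is labeled when the pairs $(\Ac x,x)$, $x\in\Omega$, are given.

Hypotheses in \cite{jaw} are understood to be computable. Ours can be evaluated to any precision from $\omega$ and the labeled training signals, as checked at the end of the Appendix.

\section{Characterization of Signal Recovery}

We begin with the correction step. It prescribes one new value and retains every old value that is compatible with it.

\textbf{Lemma 1.}
\textit{Let $G:\R^M\to\R^N$ be bounded and $\omega$-Lipschitz, and let $y^0\in\R^M$, $x^0\in\R^N$. There is a bounded $\omega$-Lipschitz map $H:\R^M\to\R^N$ with $H(y^0)=x^0$ and}
\begin{equation}
H(y)=G(y) \quad\textit{whenever}\quad \|G(y)-x^0\|\le\omega\|y-y^0\|. \label{keep}
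\end{equation}

To obtain $H$, follow each ray from $y^0$ to the first point $u$ at which the inequality in \eqref{keep} holds. On the segment from $y^0$ to $u$, interpolate linearly between $x^0$ and $G(u)$.

\textbf{Example.}
If $G$ is a constant $c\ne0$ and $(y^0,x^0)=(0,0)$, then $H(y)=\min\{1,\omega\|y\|/\|c\|\}\,c$.

Repeating the correction gives the main theorem.

\textbf{Theorem 1.}
\textit{Let $\SigS$ be $(A^{-1},\omega)$-Lipschitz and let $\epsilon>0$. There is a set $\Omega\subseteq\SigS$ with}
\begin{equation}
|\Omega|\le\left\lceil 2\omega\sqrt M/\epsilon\right\rceil^M \label{count}
\end{equation}
\textit{from which, once it is labeled, one can construct an $\omega$-Lipschitz hypothesis $G_\epsilon:\R^M\to\R^N$ with}

\hspace{10pt}\textit{(i) $G_\epsilon(\Ac x)=x$ for all $x\in\Omega$;}

\hspace{10pt}\textit{(ii) $\|G_\epsilon(\Ac x)-x\|\le\epsilon$ for all $x\in\SigS$.}

This contains Theorem~1 of \cite{jaw} and the improvement announced there. The sample bound of \cite{jaw} has $1+\sqrt N$ where \eqref{count} has $2$.

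The converse from \cite{jaw} completes the characterization. It also shows that the constant $\omega$ in Theorem~1 cannot be lowered in general.

\textbf{Theorem 2.}
\textit{Let $\SigS\subseteq\R^N$ and $\omega>0$. Suppose that for every $\epsilon>0$ some $\omega$-Lipschitz hypothesis $G_\epsilon$ satisfies $\|G_\epsilon(\Ac x)-x\|\le\epsilon$ on $\SigS$. Then $\SigS$ is $(A^{-1},\omega)$-Lipschitz.}

The version for linear observations follows from Theorem~1 by an orthogonal projection, so the construction need not be repeated. As in \cite{jaw}, redundant observations are discarded first, so that $A$ has rank $M$.

\textbf{Theorem 3.}
\textit{Let $A\in\R^{M\times N}$ have rank $M$. There are matrices $\Psi\in\R^{M\times M}$ and $V\in\R^{N\times N}$ with the following property. For every $(A^{-1},\omega)$-Lipschitz set $\SigS$ and every $\epsilon>0$, there is a set $\Omega\subseteq\SigS$ obeying \eqref{count} from which, once it is labeled, one can construct an $\omega$-Lipschitz hypothesis $G_\epsilon:\R^M\to\R^{N-M}$ such that $R(y)\triangleq V\begin{bmatrix}\Psi y\\ G_\epsilon(y)\end{bmatrix}$ satisfies}

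\hspace{10pt}\textit{(i) $R(Ax)=x$ for all $x\in\Omega$;}

\hspace{10pt}\textit{(ii) $\|R(Ax)-x\|\le\epsilon$ for all $x\in\SigS$;}

\hspace{10pt}\textit{(iii) $AR(Ax)=Ax$ for all $x\in\R^N$.}

The constant stated in \cite{jaw} is $\omega\sqrt{N-M}$. It is at least $\omega$ when $N>M$, and when $N=M$ the map $G_\epsilon$ is constant, so both cases are covered.

\section{Comparison with Earlier Proofs}

\textbf{Coordinatewise extension \cite{jaw}.}
The original hypothesis has coordinates $\min_{x\in\Omega}\{x_i+\omega\|y-\Ac x\|\}$. Its analysis is also short and elementary, but no analysis of it can give the full statement: with a single training signal, its Lipschitz constant is already exactly $\omega\sqrt N$. Our proof treats all coordinates at once. Property (i) is the invariant of the procedure, and property (ii) is its stopping rule.

\textbf{Intersections of balls \cite{kirszbraun,gutev}.}
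This route reaches the constant $\omega$. It solves a minimax problem, places the solution in the convex hull of the active data, and compares two quadratic forms. That defines the hypothesis at one new observation. An infinite induction and a passage to the closure, or Zorn's lemma, must follow. In our proof the hypothesis is defined everywhere from the start, and there is one step per training signal.

\textbf{Convex formulas \cite{azagra,bateni,murari}.}
These avoid the infinite induction. The most elementary one we know, \cite[Lemma~D.3]{bateni}, sets up a convex quadratic objective on a simplex, checks first-order optimality at the vertices, and expands the objective around a minimizer. Lemma~1 needs no objective and no optimality condition. It uses a zero of a continuous function of one variable, and it compares only two points at a time.

\textbf{Piecewise isometries \cite{brehm,akopyan,petrunin,osinenko}.}
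These proofs establish more than recovery requires. In the account of \cite{osinenko}, one shows that the conflicting region is star-shaped, decomposes its boundary using a triangulation, fits a rigid motion to each cone, and folds the parts that no cone covers. In Lemma~1, boundedness makes every ray leave the region, so nothing is left uncovered. Identity \eqref{identity} then treats all pairs of points together, whether they lie inside or outside the region.

\section{Conclusion}

Robust recovery of Lipschitz signals, with the optimal constant, follows from one correction step repeated finitely often. Neither the Lipschitz constant nor the sample bound depends on the signal dimension $N$.

The simplification concerns the proof, and we make no claim of efficiency. The bound \eqref{count} is still exponential in $M$. Evaluating our hypothesis involves nested one-dimensional searches, which can cost much more than evaluating the formulas of \cite{jaw} or \cite{bateni}.

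\section*{Appendix}

\textbf{Proof of Lemma 1.}
Translate both spaces so that $y^0=0$ and $x^0=0$, and put
\[
d(u)\triangleq\omega^2\|u\|^2-\|G(u)\|^2 .
\]
Write each $y\in\R^M$ as $y=su$, with $s\in[0,1]$, as follows.
\begin{itemize}
\item If $y=0$, take $s=0$ and $u=0$.
\item If $y\ne0$ and $d(y)\ge0$, take $s=1$ and $u=y$.
\item If $y\ne0$ and $d(y)<0$, take the least $\lambda>1$ with $d(\lambda y)=0$, and set $s=1/\lambda$, $u=\lambda y$. This $\lambda$ exists because $d$ is continuous and, $G$ being bounded, $d(\lambda y)\to+\infty$ as $\lambda\to\infty$.
\end{itemize}
In all three cases,
\begin{equation}
s(s-t)\,d(u)\ge0 \quad\text{for every } t\in[0,1]. \label{sign}
\end{equation}
Define $H(y)\triangleq sG(u)$. Then $H$ is bounded and $H(0)=0$. Also $H(y)=G(y)$ whenever $d(y)\ge0$, which is \eqref{keep}; at $y=0$ this holds because $d(0)\ge0$ forces $G(0)=0$.

Let $y=su$ and $y'=tv$ be two points written in this way. Expanding the squares gives
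\begin{equation}
\begin{aligned}
&\omega^2\|su-tv\|^2-\|sG(u)-tG(v)\|^2\\
&\qquad=st\left(\omega^2\|u-v\|^2-\|G(u)-G(v)\|^2\right)+s(s-t)\,d(u)+t(t-s)\,d(v).
\end{aligned}
\label{identity}
\end{equation}
The first term on the right is nonnegative because $G$ is $\omega$-Lipschitz, and the other two are nonnegative by \eqref{sign}. Hence $\|H(y)-H(y')\|\le\omega\|y-y'\|$. \Q

\medskip
\textbf{Proof of Theorem 1.}
We maintain a finite set $\Omega\subseteq\SigS$ and a bounded $\omega$-Lipschitz map $G$ satisfying (i), starting from $\Omega=\varnothing$ and $G=0$. If (ii) fails at some $x\in\SigS$, correct $G$ by Lemma~1 with $(y^0,x^0)=(\Ac x,x)$, and add $x$ to $\Omega$.

Just before this step, every $x'\in\Omega$ satisfies
\[
\|G(\Ac x')-x\|=\|x'-x\|\le\omega\|\Ac x'-\Ac x\|
\]
by (i) and \eqref{lipset}. By \eqref{keep}, the step therefore preserves (i). The same inequality gives, again before the step,
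\[
\epsilon<\|G(\Ac x)-x\|\le\|G(\Ac x)-G(\Ac x')\|+\|G(\Ac x')-x\|\le2\omega\|\Ac x-\Ac x'\|.
\]
So the selected observations are more than $\epsilon/(2\omega)$ apart. The cube in \eqref{bounded} is covered by $\lceil2\omega\sqrt M/\epsilon\rceil^M$ cubes of diameter at most $\epsilon/(2\omega)$, and each contains at most one of them. The procedure thus stops within that many steps, and then (ii) holds. The final map $G_\epsilon\triangleq G$ is determined by $\omega$ and the labeled signals of $\Omega$ in their order of selection. \Q

\medskip
\textbf{Proof of Theorem 2.}
For $x,x'\in\SigS$ and every $\epsilon>0$,
\[
\|x-x'\|\le2\epsilon+\|G_\epsilon(\Ac x)-G_\epsilon(\Ac x')\|\le2\epsilon+\omega\|\Ac x-\Ac x'\|.
\]
Let $\epsilon\to0$. \Q

\medskip
\textbf{Proof of Theorem 3.}
Take a singular value decomposition $A=U[\Sigma~~\mathbf 0]V^T$. Split $V=[V_1~~V_2]$ after column $M$, and set $\Psi\triangleq\Sigma^{-1}U^T$. Then $\Psi A=V_1^T$, $AV_2=0$ and $V_1V_1^T+V_2V_2^T=I$.

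Let $\Omega$ and $F$ be the training set and hypothesis given by Theorem~1. The map $G_\epsilon\triangleq V_2^TF$ is $\omega$-Lipschitz, and for every $x\in\R^N$,
\[
R(Ax)-x=V_1V_1^Tx+V_2V_2^TF(Ax)-x=V_2V_2^T\bigl(F(Ax)-x\bigr).
\]
Since $V_2V_2^T$ is an orthogonal projection, (i) and (ii) follow from the same properties of $F$. Multiplying by $A$ gives (iii). \Q

\medskip
\textbf{Computability of the hypothesis.}
Regard $\omega$, the labels and the argument $y$ as available to any precision. By induction, it suffices to show in Lemma~1 that $H$ can be evaluated to any precision if $G$ can. Use the translated coordinates of that proof. Given $\eta>0$, search in parallel until one of these strict inequalities is verified:
\[
\text{(a) } \omega\|y\|<\eta;\qquad
\text{(b) } d(y)>-\eta^2;\qquad
\text{(c) } |d(\mu y)|<\eta^2 \text{ for some rational } \mu>1.
\]
The three cases defining $H$, together with the continuity of $d$, show that at least one holds, so the search ends.

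In case (a), $\|H(y)\|<\eta$, and we return $0$. Otherwise return $G(\mu y)/\mu$, where $\mu=1$ in case (b). To bound the error, apply the algebraic identity \eqref{identity} to the pair $(s,u)$ defining $H(y)$ and to $(t,v)=(1/\mu,\mu y)$. Its left side is $-\|H(y)-G(\mu y)/\mu\|^2$. On the right, the first two terms are nonnegative as before. The third is at least $-\eta^2$, since $t(t-s)\in[0,1]$ in case (b) and $|t(t-s)|\le1$ in case (c). The returned value is therefore within $\eta$ of $H(y)$. \Q

\end{document}
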